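# The Rate Penalty of Task-Universal Representations: A Logarithmic Law and a Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one encoder that must match, exactly, the best rate-$R$ performance for every distortion measure and every classification task on a finite source. Let $V(R)$ be the least information rate of such an encoder, in nats. For every fixed source with $k\ge2$ letters, we prove that
$$V(R)=\tfrac{k-1}{2}\,R\ln\tfrac1R+O(R)\qquad(R\to0).$$
For the uniform source and $R\le c/k$, with $c$ an absolute constant, we determine $V(R)$ to within $O(kR)$, uniformly in $k$. We also show that the uniform source has a phase transition at $R=1/k$. As $k\to\infty$, the rate $V(r/k)$ equals $(r+o(1))\ln\ln k$ for fixed $0<r<1$, and $\ln k-O(1)$ for fixed $r>1$. Below the transition, the stated rates are attained by hiding the source symbol among a random number of independent decoys.

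## I. Introduction

A lossy encoder is normally designed for a known fidelity criterion. Task-oriented compression adds further criteria, such as perceptual quality [2], the conditional entropy of a label [3], or classification error [4]. Because data are often compressed before their use is decided, a basic question is how much additional rate one encoder needs to replace many specialized ones.

Zhang *et al.* [5] formalized this question through universal representations and their rate penalty. Nguyen *et al.* [6] carried it to the rate-distortion-classification (RDC) setting and found no penalty in the scalar Gaussian model. Nguyen, Nguyen and Bose [1] proposed computable bounds for a Bernoulli source with Hamming distortion and a binary symmetric label. The penalty in that model is also zero: by Mrs. Gerber's Lemma [7], the distortion-optimal test channel minimizes the conditional entropy of the label as well. These examples leave open what universality costs when the tasks conflict.

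Finite families of tasks are studied in [11]–[13]. In universal-distortion coding [14], the criterion is arbitrary but is revealed to the encoder. The work closest to ours is that of Liu, Hassani and Urbanke [8]. They constructed the least upgraded channel of the family of binary-input symmetric channels with a given capacity, and evaluated its capacity numerically. Their construction uses the fact that binary-input channels have least upper bounds under degradation, which fails for larger input alphabets [9]. The least information in a common upper bound of finitely many channels also appears as the union information of [10].

In this paper, the encoder knows neither the distortion measure nor the label. We obtain two main results.

- **A logarithmic law (Theorem 4).** For every fixed $k$-letter source, universality multiplies a small rate $R$ by $\frac{k-1}{2}\ln\frac1R+O(1)$. The factor is unbounded even for a Bernoulli source.
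- **A phase transition (Theorem 5).** For a uniform source on a large alphabet, about $r\ln\ln k$ nats replace all encoders of rate $r/k$ when $r<1$. When $r>1$, the encoder must be within a constant number of nats of lossless.

The achievability proofs rest on one inequality (Theorem 3), which we derive from the fluctuation theory of random walks.

## II. Universal Encoder Representation

### A. Problem Formulation

Let $X\sim p$ take values in $[k]$, where $k\ge2$ and $q=\min_xp_x>0$. Logarithms are natural, $a_+=\max\{a,0\}$, and $D(\cdot\|\cdot)$ is relative entropy. A *label* $S$ is the finite-valued output of a channel $p_{S|X}$. A *test channel* is a channel $p_{\hat X|X}$ with any finite output alphabet, and its rate is $I(X;\hat X)$. Encoders observe only $X$.

**Distortion and classification constraints.** Fix a reconstruction alphabet, a distortion measure $d$ and a label $S$. Following [1], let $\Theta(R)$ be the set of pairs $(D,C)$ for which some test channel of rate at most $R$ satisfies
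$$\mathbb E\,d(X,\hat X)\le D,\qquad H(S|\hat X)\le C .$$
Let $\Pi(p_{Z|X})$ be the set of pairs attainable by decoding a representation $Z$.

**Definition 1 (Task-Universal Representation).** A representation $Z$ is *$R$-universal* if every test channel of rate at most $R$ is the composition of $p_{Z|X}$ with some decoder $p_{\hat X|Z}$.

**Definition 2 (Task-Universal Rate).** Let $V(R)$ be the infimum of $I(X;Z)$ over all $R$-universal $Z$. For $R\le H(X)$, the rate penalty is $V(R)-R$.

As in [1], [5], we use $I(X;Z)$ as the rate of a representation. It is the asymptotic coding rate when common randomness is available.

### B. Equivalent Characterizations

Write $\pi_Z$ for the posterior distribution of $X$ given $Z$. Then $\mathbb E\pi_Z=p$ and $I(X;Z)=\mathbb E D(\pi_Z\|p)$. Every finitely supported law on the simplex with mean $p$ is the posterior law of a test channel.

Let $\mathcal F$ consist of the maxima $f$ of finitely many affine functions on the simplex that satisfy $f\ge0$ and $f(p)=0$. Define
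$$v_R(f)=\sup\{\mathbb E f(\pi_{\hat X}):I(X;\hat X)\le R\}.$$
The next lemma is a form of Blackwell's theorem [15].

**Lemma 1.** The following are equivalent.

(a) $Z$ is $R$-universal.

(b) $\Theta(R)\subseteq\Pi(p_{Z|X})$ for every finite reconstruction alphabet, distortion measure and label.

(c) For every label, the least classification error from $Z$ is at most that from any test channel of rate at most $R$.

(d) $\mathbb Ef(\pi_Z)\ge v_R(f)$ for every $f\in\mathcal F$.

*Proof.* See Appendix A.

## III. List Representations

**Definition 3 (List Representation).** Let $a_1,a_2,\dots\ge0$ have sum at most one. With probability $a_n$, independently of $X$, the encoder draws $n-1$ independent decoys from $p$ and outputs the unordered list formed by $X$ and the decoys. With the remaining probability, it outputs a constant.

Let $\hat P_n$ be the empirical distribution of $n$ independent samples from $p$. By exchangeability, the posterior given a list is its empirical distribution. Hence, for $f\in\mathcal F$,
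$$\mathbb Ef(\pi_Z)=\sum_na_n\,\mathbb Ef(\hat P_n),\qquad I(X;Z)=\sum_na_nJ_n,\tag{1}$$
where $J_n=\mathbb ED(\hat P_n\|p)$.

**Choice of list sizes.** Let $K$ be a large absolute constant, fixed in Appendix C. For $z>0$, put
$$\ell(z)=1+\bigl(\ln\tfrac1z\bigr)_+,\qquad F(z)=\ell(z)^{-1}+K\ell(z)^{-3/2},$$
and let $F(0)=0$. The function $F$ is continuous and nondecreasing, and it equals $1+K$ for $z\ge1$. Given an integer $N\ge1$, define
$$w_n=1+\frac{150n}{N}+\frac{F(nq)-F((n-1)q)}{q},\qquad1\le n\le N.\tag{2}$$

**Lemma 2.** For every $n\ge1$, we have $J_n\le\min\{k/n,\ \ell(nq)\}$. Moreover,
$$J_n\le\frac{k-1}{2n}+\frac{2k}{qn^2}\qquad(n\ge1/q),\tag{3}$$
$$\sum_{n\ge1}\bigl[F(nq)-F((n-1)q)\bigr]J_n\le\ln\ln\frac eq+4K+1.\tag{4}$$

*Proof.* See Appendix B.

Let $\eta(\pi)=1-\sum_x\sqrt{p_x\pi_x}$. For $f\in\mathcal F$, define
$$\alpha_N(f)=\max_{\eta(\pi)\le2/N}f(\pi),\qquad\Lambda_N(f)=\sum_{n=1}^Nw_n\,\mathbb Ef(\hat P_n).$$

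**Theorem 3.** For every $f\in\mathcal F$, every $N\ge1$ and every distribution $\pi$ on $[k]$,
$$f(\pi)\le\alpha_N(f)+\Lambda_N(f)\,D(\pi\|p).\tag{5}$$
In particular, $v_R(f)\le\alpha_N(f)+R\Lambda_N(f)$.

*Proof.* See Appendix C.

The weights (2) arise as follows. A tangent to $D(\cdot\|p)$ has the form $\pi\mapsto\langle\pi,g\rangle$ with $\mathbb Ee^{g(X)}=1$. By Kac's identity [16], $\sum_n\mathbb E\langle\hat P_n,g\rangle_+$ is the expected maximum of a random walk with steps $g(X_i)$. Cramér–Lundberg theory [17] suggests that this maximum has mean close to one when the steps are small. This explains the first term of (2). The second term pays for stopping at $N$, and the third pays for large upward steps.

## IV. Rate Penalty

### A. Finite Sources at Low Rates

**Theorem 4.** There are absolute constants $c,c'>0$ such that the following hold for every finite source. If $0<R\le q$, then
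$$V(R)\ge\frac{k-1}{2}R\ln\frac qR+R\sum_x\ln\ln\frac e{p_x}-c'kR.\tag{6}$$
If $0<R\le cq$, then a list representation gives
$$V(R)\le\frac{k-1}{2}R\ln\frac qR+\frac Rq\Bigl(\ln\ln\frac eq+c'\Bigr).\tag{7}$$
Consequently, for every fixed source,
$$V(R)=\frac{k-1}{2}R\ln\frac1R+O(R)\qquad(R\to0).$$
For the uniform source and $0<R\le c/k$,
$$V(R)=\frac{k-1}{2}R\ln\frac1{kR}+kR\ln\ln(ek)+O(kR),$$
with an absolute implied constant.

*Proof.* See Appendix D.

The converse needs only simple tasks. It applies to any representation that satisfies Lemma 1(c) for binary labels that depend on $X$ through a single indicator $\mathbf 1\{X=x\}$. Thus, for a fixed source and to leading order, these tasks already cost as much as all tasks together.

### B. Phase Transition for Uniform Sources

**Theorem 5.** Let $X$ be uniform on $[k]$.

(a) For fixed $0<r<1$, we have $V(r/k)=(r+o(1))\ln\ln k$ as $k\to\infty$. List representations attain this rate.

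(b) For $r>1$ and every $k\ge2$,
$$\ln k-\ln\Bigl\lceil\frac1{2(r-1)}\Bigr\rceil\le V(r/k)\le\ln k .$$
If $r\ge2\ln2$, then $V(r/k)=\ln k$.

*Proof.* See Appendix E.

The threshold comes from the task of naming a letter that is certainly not $X$. At any rate $r/k$ with $r>1$, a specialized encoder can do this inside any prescribed set of sufficiently large constant size. A universal encoder must then leave only a bounded number of candidates for $X$. Part (a) shows that no task forces such a collapse at a smaller value of $r$.

## V. Conclusion

We determined the low-rate cost of replacing all rate-$R$ encoders by one encoder, for every finite source. For uniform sources, we also located the rate at which this cost jumps from order $\ln\ln k$ to nearly $\ln k$.

The achievability results cover every distortion measure and every constraint on $H(S|\hat X)$. The converses require exact matching of classification error, or equivalently of arbitrary distortion measures. They make no claim about conditional-entropy constraints alone. The behavior at $r=1$, and the second-order term for strongly nonuniform sources, remain open.

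## Appendix

Throughout, $\varphi(t)=t\ln t-t+1$. A distribution is also written as $\pi=pL$, where $L$ is its density with respect to $p$. Then
$$D(\pi\|p)=\sum_xp_x\varphi(L_x),\qquad\chi^2(L):=\sum_xp_x(L_x-1)^2,\qquad2\eta(\pi)=\sum_xp_x(\sqrt{L_x}-1)^2 .$$
Jensen's inequality gives $D(\pi\|p)\le\ln(1+\chi^2(L))$.

### A. Proof of Lemma 1

Clearly (a) implies (b). To obtain (c) from (b), use the label alphabet for reconstruction, with $d(x,s)=P(S\ne s|X=x)$ and $C=H(S)$.

Assume (c), and write $f(\pi)=\max_{s\in[m]}\langle\pi,u_s\rangle$. Let $\bar u$ be the average of the $u_s$. For small $\varepsilon>0$,
$$P(S=s|X=x)=\tfrac1m+\varepsilon\bigl(u_s(x)-\bar u(x)\bigr)$$
defines a label. The best accuracy from any representation $Z'$ is $\frac1m+\varepsilon(\mathbb Ef(\pi_{Z'})-\langle p,\bar u\rangle)$. This gives (d).

Blackwell's theorem [15] states that a finite-output channel $p_{\hat X|X}$ is a degradation of $p_{Z|X}$ if $\mathbb Ef(\pi_Z)\ge\mathbb Ef(\pi_{\hat X})$ for every finite maximum $f$ of affine functions. Subtracting a piece of $f$ that is active at $p$ puts $f$ in $\mathcal F$ and changes both sides equally. Hence (d) implies (a). ∎

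### B. Proof of Lemma 2

Since $\mathbb E\chi^2(\hat P_n/p)=(k-1)/n$, Jensen's inequality gives the known bound $J_n\le\ln(1+(k-1)/n)$ [18]. The first claim follows because $k\le1/q$.

Taylor's formula gives, for $u\ge-1$,
$$\varphi(1+u)=\frac{u^2}2-\frac{u^3}6+\frac{u^4}3\int_0^1\Bigl(\frac{1-\theta}{1+\theta u}\Bigr)^3d\theta\le\frac{u^2}2-\frac{u^3}6+\frac{u^4}3 .$$
Take $u=\hat P_n(x)/p_x-1$. For $np_x\ge1$, the binomial moments satisfy
$$\mathbb Eu^2=\frac{1-p_x}{np_x},\qquad|\mathbb Eu^3|\le\frac1{(np_x)^2},\qquad\mathbb Eu^4\le\frac4{(np_x)^2}.$$
Multiplying by $p_x$ and summing proves (3).

In (4), the term $n=1$ is at most $F(q)\ell(q)\le1+K$. Since $\ell$ is nonincreasing, the other terms sum to at most
$$\int_q^1\ell\,dF=\int_1^{\ell(q)}\Bigl(\frac1t+\frac{3K}{2t^{3/2}}\Bigr)dt\le\ln\ln\frac eq+3K.\qquad∎$$

### C. Proof of Theorem 3

**Lemma 6.** Let $g:[k]\to\mathbb R$ satisfy $\mathbb Ee^{g(X)}=1$, and put $\eta=1-\mathbb Ee^{g(X)/2}$. Let $G_n=\sum_{i\le n}g(X_i)$, where the $X_i$ are independent with law $p$ and $G_0=0$. If $N\eta\ge2$, then
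$$\sum_{n=1}^Nw_n\frac{\mathbb E(G_n)_+}{n}\ge1 .$$

*Proof.* Define
$$m_n=\min_{0\le i\le n}G_i,\qquad Y_n=\min_{1\le i\le n}G_i,\qquad Q_n=(Y_n)_+ .$$
The variable $Y_n$ has the law of $g(X)+m_{n-1}$, with independent summands.

Kac's identity [16] states that $\mathbb E\max_{0\le i\le n}G_i=\sum_{j=1}^n\mathbb E(G_j)_+/j$. By time reversal, the increment of the running maximum at time $n$ has the law of $Q_n$. Therefore
$$\mathbb EQ_n=\mathbb E(G_n)_+/n.\tag{8}$$
Also, $e^{Y_n}=e^{m_n}+e^{Q_n}-1$ and $\mathbb Ee^{Y_n}=\mathbb Ee^{m_{n-1}}$. Therefore
$$\mathbb E(e^{Q_n}-1)=\mathbb Ee^{m_{n-1}}-\mathbb Ee^{m_n}.\tag{9}$$

The process $(1-e^{G_n/2})_+$ is a submartingale, and $\mathbb E(1-e^{G_n/2})^2=2-2(1-\eta)^n\le2n\eta$. Doob's $L^2$ inequality and Markov's inequality give, for $y>0$,
$$\mathbb E(1-e^{m_n/2})^2\le8n\eta,\qquad P(m_n\le-y)\le\frac{8n\eta}{(1-e^{-y/2})^2}.\tag{10}$$

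**Step 1: the finite horizon.** We have $\mathbb Ee^{m_N}\le\mathbb Ee^{G_N/2}\le e^{-N\eta}$. For $n_1=\lfloor1/(128\eta)\rfloor$, (10) gives $1-\mathbb Ee^{m_{n_1}}\le2\sqrt{8n_1\eta}\le\frac12$.

By (9), the terms $\mathbb E(e^{Q_n}-1)$ with $n_1<n\le N$ sum to at least $\frac12-e^{-2}>\frac13$. Each such $n$ is at least $1/(128\eta)$. Hence
$$\sum_{n=1}^N\Bigl(1+\frac{150n}N\Bigr)\mathbb E(e^{Q_n}-1)\ge1-e^{-N\eta}+\frac{150}{384N\eta}\ge1,\tag{11}$$
where the last step uses $e^{-t}\le1/(et)$.

**Step 2: the overshoot.** Write $g_x=g(x)$, and put
$$\rho_x=\frac{p_x(e^{g_x/2}-1)^2}{2\eta},\qquad\delta=\min\{1,\sqrt{2\eta/q}\}.$$
The $\rho_x$ sum to one, so $|e^{g_x/2}-1|\le\sqrt{2\eta/q}$ for every $x$.

Let $T_y$ be the first $n$ with $G_n<-y$. It equals the number of $n\ge0$ with $m_n\ge-y$. Thus
$$\Omega:=\sum_{n\ge1}\mathbb E(e^{Q_n}-1-Q_n)=\sum_{x:g_x>0}p_x\int_0^{g_x}(e^{g_x-y}-1)\,\mathbb ET_y\,dy .$$
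The process $e^{G_n/2}+\eta\sum_{i=0}^{n-1}e^{G_i/2}$ is a martingale with mean one. Every step multiplies $e^{G_n/2}$ by at least $1-\delta$. Stopping at $\min\{T_y,n\}$ and letting $n\to\infty$ gives
$$\eta e^{-y/2}\,\mathbb ET_y\le1-e^{-y/2}(1-\delta).$$
For $0\le y\le g_x$, we have $1-e^{-y/2}\le\delta$, so the right side is at most $2\delta$. Since
$$\int_0^a(e^{a-y}-1)e^{y/2}\,dy=2(e^{a/2}-1)^2,$$
we obtain $\Omega\le8\delta\sum_{x:g_x>0}\rho_x$.

Put $c_0=8\cdot151$. The left side of the next display is nonnegative, and by (11) it is at least $1-151\Omega$. Therefore
$$\sum_{n=1}^N\Bigl(1+\frac{150n}N\Bigr)\mathbb EQ_n\ge1-\sum_{x:g_x>0}\min\{1,c_0\delta\rho_x\}.\tag{12}$$

**Step 3: compensation.** For each $x$ with $g_x>0$, choose a real $s_x\in(0,1/\eta]$. Then $\lfloor s_x\rfloor+1\le N$. Because $m_n$ is nonincreasing,
$$\sum_{n=1}^N\frac{F(nq)-F((n-1)q)}q\,\mathbb EQ_n\ge\sum_{x:g_x>0}B_x,$$
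where
$$B_x=\frac{p_x}q\,F(qs_x)\,\mathbb E\bigl(g_x+m_{\lfloor s_x\rfloor}\bigr)_+ .$$
By (8) and (12), it suffices to choose $s_x$ so that $B_x\ge\min\{1,c_0\delta\rho_x\}$.

*Case 1: $0<g_x\le4$.* Take $s_x=g_x^2/(1024\eta)$. Since $1-e^{-g_x/4}\ge g_x/8$, (10) with $y=g_x/2$ shows that the expectation in $B_x$ is at least $g_x/4$.

In this range,
$$\frac{p_xg_x^2}{8\eta}\le\rho_x\le\frac{2p_xg_x^2}{\eta}.$$
In particular, $qs_x\le1$. Also $F(z)\ge K\sqrt z/2$ for $z\le1$, because $(1+u)^{3/2}e^{-u/2}\le2$ for $u\ge0$. Hence
$$B_x\ge\frac K{256}\cdot\frac{p_xg_x^2}{\eta}\sqrt{\frac\eta q}\ge\frac K{1024}\,\delta\rho_x .$$
This suffices when $K\ge1024c_0$.

*Case 2: $g_x>4$.* Take $s_x=1/(21g_x\eta)$. By (10) with $y=2$, the expectation in $B_x$ is at least $(g_x-2)(1-1/g_x)\ge g_x-3$.

Put $\sigma=\min\{1,c_0\rho_x\}$. Since $1/\eta\ge2\rho_xe^{-g_x}/p_x$,
$$qs_x\ge\frac{q\sigma}{p_x}\,z_0,\qquad z_0=\frac{e^{-g_x}}{11c_0g_x}.$$
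Let $t_0=\ell(z_0)=1+g_x+\ln(11c_0g_x)$. For $u\ge0$,
$$F(e^{-u}z_0)\ge(1+u/t_0)^{-3/2}F(z_0)\ge e^{-u}F(z_0).$$
Applying this with $e^{-u}=q\sigma/p_x$ gives
$$B_x\ge\sigma\,\frac{g_x-3}{t_0}\Bigl(1+\frac K{\sqrt{t_0}}\Bigr).$$
The right side is at least $\sigma$ provided that
$$K\ge\frac{\sqrt{t_0}\,\bigl(4+\ln(11c_0g_x)\bigr)}{g_x-3}.$$
This expression is bounded on $g_x>4$. One absolute constant $K$ therefore serves both cases. ∎

**Completion of the proof.** Write $\alpha=\alpha_N(f)\ge0$. If $f\le\alpha$ everywhere, there is nothing to prove. Otherwise, let
$$\lambda=\max_{\eta(\pi)\ge2/N}\frac{f(\pi)-\alpha}{D(\pi\|p)}>0,$$
attained at $\pi^*$. Then $f\le\alpha+\lambda D(\cdot\|p)$ on the whole simplex, with equality at $\pi^*$.

Let $\langle\pi,u\rangle$ be a piece of $f$ that is active at $\pi^*$. The function $\langle\pi,u\rangle-\lambda D(\pi\|p)$ attains its maximum value $\alpha$ at $\pi^*$. By the Gibbs variational principle, $\pi^*=pe^g$ with $g=(u-\alpha)/\lambda$.

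Thus $\mathbb Ee^{g(X)}=1$ and $1-\mathbb Ee^{g(X)/2}=\eta(\pi^*)\ge2/N$. Since $f\ge0$ and $\alpha\ge0$, we have $f(\pi)\ge\lambda\langle\pi,g\rangle_+$. Lemma 6 now gives $\Lambda_N(f)\ge\lambda$, which proves (5). Averaging (5) over a posterior law gives the bound on $v_R(f)$. ∎

### D. Proof of Theorem 4

**Lemma 7.** If $n\ge1/q$ and $N\ge14400n$, then $\alpha_N(f)\le\frac14\mathbb Ef(\hat P_n)$ for every $f\in\mathcal F$.

*Proof.* Let $\pi=pL$ satisfy $\eta(\pi)\le2/N$. Then $\sum_xp_x(\sqrt{L_x}-1)^2\le4/N\le q$. Hence $\sqrt{L_x}\le2$ for all $x$, and $\chi^2(L)\le36/N$.

Write a piece of $f$ that is active at $\pi$ as $\langle\cdot,u\rangle-\beta$, where $\mathbb Eu(X)=0$. Since $f(p)=0$, we have $\beta\ge0$. Put $\sigma^2=\mathbb Eu(X)^2$ and $s=6\sigma/\sqrt N$. The Cauchy–Schwarz inequality gives $0\le f(\pi)\le s-\beta$. We may assume $\sigma>0$.

Let $Y=\langle\hat P_n,u\rangle$. Then $\mathbb EY=0$ and $\mathbb EY^2=\sigma^2/n$. Since $\mathbb Eu(X)^4\le\sigma^4/q$, we also have $\mathbb EY^4\le4\sigma^4/n^2$. By Hölder's inequality,
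$$\mathbb EY_+=\tfrac12\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{2(\mathbb EY^4)^{1/2}}\ge\frac\sigma{4\sqrt n}\ge5s .$$
Therefore $\mathbb Ef(\hat P_n)\ge\mathbb EY_+-\beta\ge4s\ge4f(\pi)$. ∎

**Upper bound.** Let $R\le cq$. Put $n_0=\lceil c/R\rceil$ and $N=14400n_0$, so that $1/q\le n_0\le2c/R$. Use the list representation with
$$a_n=Rw_n+\tfrac14\mathbf 1\{n=n_0\},\qquad1\le n\le N.$$
These probabilities sum to at most $\frac14+151\cdot28800c+(1+K)c$, which is at most one for a small absolute $c$. By (1), Lemma 7 and Theorem 3,
$$\mathbb Ef(\pi_Z)\ge\alpha_N(f)+R\Lambda_N(f)\ge v_R(f).$$
Thus $Z$ is $R$-universal.

We bound its rate using Lemma 2. All implied constants below are absolute. First,
$$\tfrac14J_{n_0}+R\sum_{n\le N}\frac{150n}NJ_n=O(kR).$$
Second, $\sum_{n\le1/q}J_n\le q^{-1}\int_0^1\ell(z)\,dz=2/q$. Third, (3) gives
$$\sum_{1/q<n\le N}J_n\le\frac{k-1}2\ln\frac qR+O(k).$$
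The last term of (2) is handled by (4). Since $k\le1/q$, these estimates give (7).

**Lower bound.** Let $Z$ be $R$-universal, with $R\le q$. We express information as an integral of hinge functions, a device used for symmetric binary channels in [8]. Taylor's formula gives
$$I(X;Z)=\sum_x\int_0^1\gamma_x(s)\,\frac{ds}s,\qquad
\gamma_x(s)=\begin{cases}\mathbb E(\pi_Z(x)-s)_+,&s\ge p_x,\\ \mathbb E(s-\pi_Z(x))_+,&s<p_x.\end{cases}\tag{13}$$
The hinge functions belong to $\mathcal F$. Hence $\gamma_x(s)$ is at least the corresponding expectation for any test channel of rate at most $R$.

Fix $x$ and put $\nu=p_x(1-p_x)\ge q/2$. We use test channels that observe only $\mathbf 1\{X=x\}$. They realize every two-valued posterior probability $A$ of $\{X=x\}$ with mean $p_x$. The rate is $\mathbb E\,d_b(A\|p_x)$, where $d_b$ is binary relative entropy.

*Thresholds near $p_x$.* Let $\sqrt{R\nu}\le b\le\nu/4$, and define $\omega$ by
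$$\frac\omega{1-\omega}=\frac{R(\nu-2b)}{2b^2}\le\frac12 .$$
Let $A$ equal $p_x\pm2b$ with probability $\omega$, and $p_x\mp2b\omega/(1-\omega)$ otherwise. Its variance is $2R(\nu-2b)$. Within distance $2b$ of $p_x$, the second derivative of $d_b(\cdot\|p_x)$ is at most $1/(\nu-2b)$. The rate is therefore at most $R$, and
$$\gamma_x(p_x\pm b)\ge\omega b\ge\frac{R\nu}{2b}\Bigl(1-\frac{2b}\nu-\frac{R\nu}{2b^2}\Bigr).$$
Use $(p_x+b)^{-1}+(p_x-b)^{-1}\ge2/p_x$ and integrate over $b$. These thresholds contribute to (13) at least
$$R(1-p_x)\Bigl(\frac12\ln\frac\nu R-\ln4-\frac34\Bigr)\ge\frac{1-p_x}2R\ln\frac qR-3R.\tag{14}$$
If the range of $b$ is empty, the left side is negative, so the bound remains valid.

*Thresholds far above $p_x$.* Let $7\le t\le\frac13\ln(1/p_x)$. Put
$$s=p_xe^t,\qquad a=st^2\le1,\qquad\beta=\frac R{1+\ln(a/p_x)},\qquad\omega=\frac\beta a .$$
Then $\beta\le q/8\le\nu/4$ and $\omega\le1/8$. Let $A$ equal $a$ with probability $\omega$, and $(p_x-\beta)/(1-\omega)$ otherwise.

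For the first value, use $d_b(a\|p_x)\le a\ln(a/p_x)$. For the second, use the $\chi^2$ bound. The rate is at most
$$\beta\ln\frac a{p_x}+\frac{\beta^2}{(1-\omega)\nu}\le R.$$
Consequently,
$$\gamma_x(p_xe^t)\ge\omega(a-s)=\frac{R(1-t^{-2})}{1+t+2\ln t}=\frac Rt-O\Bigl(\frac{R\ln t}{t^2}\Bigr).$$
Since $ds/s=dt$, these thresholds contribute at least
$$R\ln\ln\frac e{p_x}-O(R).\tag{15}$$
This also holds when the range of $t$ is empty, because $\ln\ln(e/p_x)$ is then bounded by an absolute constant.

The two ranges of thresholds are disjoint. Summing (14) and (15) over $x$, and using $\sum_x(1-p_x)=k-1$, proves (6). ∎

### E. Proof of Theorem 5

Here $q=1/k$ and $R=rq$.

**Above the threshold.** Let $2\le b\le k$ satisfy $b\ln\frac b{b-1}\le r$. For a set $B$ of $b$ letters, let $\hat X$ be uniform on $B\setminus\{X\}$. Its marginal is uniform on $B$, so
$$I(X;\hat X)=\frac bk\ln\frac b{b-1}\le R .$$
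An $R$-universal $Z$ therefore has a decoder that outputs a letter of $B$ different from $X$, almost surely. Given $Z$, this output is independent of $X$. Hence, almost surely, $\pi_Z$ vanishes somewhere on $B$.

This holds for every $B$, so $\pi_Z$ has at most $b-1$ letters in its support. Thus $I(X;Z)\ge\ln k-\ln(b-1)$, a bound that is trivial for $b>k$.

Since $b\ln\frac b{b-1}\le1+\frac1{2(b-1)}$, we may take $b-1=\lceil1/(2(r-1))\rceil$. If $r\ge2\ln2$, we may take $b=2$. The choice $Z=X$ gives the upper bound in (b).

**Below the threshold.** The lower bound in (a) follows from (6). For the upper bound, define $\tau\in(0,1)$ by $\varphi(1-\tau)=r$. This is possible because $r<1=\varphi(0)$.

We choose small constants $\kappa$, $\varepsilon$ and $z$, in that order and independently of $k$. Put $N=\lceil\kappa k\rceil$ and $n=\lceil zk\rceil$, and take $k$ large. Fix $f\in\mathcal F$, and abbreviate $\alpha=\alpha_N(f)$ and $\Lambda=\Lambda_N(f)$.

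**Step 1: choice of $\kappa$.** Since $F(0+)=0$, we can choose $\kappa$ so that
$$q\sum_{j\le N}w_j\le302\kappa+F(2\kappa)\le\frac{1-\tau}4.\tag{16}$$
There is a constant $M$, depending only on $\kappa$ and $r$, such that
$$\alpha\le Mv_R(f).\tag{17}$$
To see this, let $\eta(pL)\le2/N$. Then $\sqrt{L_x}\le1+2/\sqrt\kappa$ for all $x$, and $\chi^2(L)=O_\kappa(q)$. Consider the posterior density that equals $L$ with probability $\omega$, and $(1-\omega L)/(1-\omega)$ otherwise. For a small $\omega=\omega(\kappa,r)$, it is nonnegative and has rate at most $\omega\chi^2(L)/(1-\omega)\le R$. Hence $v_R(f)\ge\omega f(pL)$, which gives (17).

**Step 2: splitting a test channel.** Let $\mu$ be the law of the posterior density $L$ for any test channel of rate at most $R$. Since $\varphi(1+u)\ge u^2/(2+|u|)$ and $|L_x-1|\le\sqrt{\chi^2(L)/q}$,
$$D(pL\|p)\ge\frac{\chi^2(L)}{2+\sqrt{\chi^2(L)/q}} .$$
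By Markov's inequality, there is a constant $A=A(\varepsilon)$ such that $\mathcal B=\{L:\chi^2(L)\le Aq\}$ satisfies $\mu(\mathcal B^c)\le\varepsilon$. Theorem 3 gives
$$\int_{\mathcal B^c}f(pL)\,d\mu\le\varepsilon\alpha+R\Lambda.\tag{18}$$

For $L\in\mathcal B$, put
$$\theta(L)=\max\{\varepsilon,\,1-\min_xL_x\},\qquad L'=1+\frac{L-1}{\theta(L)} .$$
Then $L'$ is a density, and convexity gives $f(pL)\le\theta(L)f(pL')$. Let $\mu'$ be the image of the measure $\theta\,\mu|_{\mathcal B}$ under $L\mapsto L'$. Thus
$$\int_{\mathcal B}f(pL)\,d\mu\le\int f(pL')\,d\mu'.\tag{19}$$

We have $D(pL\|p)\ge q\varphi(\min_xL_x)$. Jensen's inequality therefore gives $\int(1-\min_xL_x)\,d\mu\le\tau$. Hence the total mass of $\mu'$ satisfies $|\mu'|\le\min\{1,\tau+\varepsilon\}$. Moreover, coordinatewise,
$$b:=\int(L'-1)\,d\mu'=\int_{\mathcal B^c}(1-L)\,d\mu\le\varepsilon .$$

In Steps 3 and 4, implied constants depend only on $\varepsilon$. On the support of $\mu'$, we have $\chi^2(L')=O(q)$ and $\max_xL'_x=O(1)$. Also $\mathbb Eb(X)=0$ and $\mathbb Eb(X)^2=O(q)$.

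**Step 3: an exceptional event.** For independent $X_1,\dots,X_n\sim p$, define $\Xi$ and $\Xi_2$ by
$$\Xi=\int\prod_{i=1}^nL'(X_i)\,d\mu'=|\mu'|+\sum_{i=1}^nb(X_i)+\Xi_2 .$$
For fixed $L'$, orthogonality shows that $\prod_iL'(X_i)-1-\sum_i(L'(X_i)-1)$ has second moment
$$(1+\chi^2(L'))^n-1-n\chi^2(L')=O(z^2).$$
Minkowski's and Chebyshev's inequalities give $P(\Xi_2>\varepsilon)=O(z^2)$.

Bennett's inequality [19] implies that a sum of independent centered variables, each at most $\varepsilon$ and with total variance $\sigma^2$, exceeds $t>0$ with probability at most $(e\sigma^2/(\varepsilon t))^{t/\varepsilon}$. With $t=2\varepsilon$, this gives $P(\sum_ib(X_i)>2\varepsilon)=O(z^2)$.

Thus the permutation-invariant event $\mathcal E=\{\Xi>\tau+4\varepsilon\}$ has probability $O(z^2)$.

**Step 4: comparison with one list size.** Fix $L'$ in the support of $\mu'$. Let $P'=(pL')^{\otimes n}$ and $\beta=P'(\mathcal E)$. Since $\mathbb EL'(X)^4=1+O(q)$, Hölder's inequality gives
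$$\beta\le\bigl(\mathbb EL'(X)^4\bigr)^{n/4}P(\mathcal E)^{3/4}=O(z^{3/2}).$$
If $\beta>0$, let $\tilde\pi=\mathbb E_{P'}[\hat P_n|\mathcal E]$. This is the common one-coordinate marginal of $P'(\cdot|\mathcal E)$. Relative entropy with respect to a product measure is superadditive, so
$$nD(\tilde\pi\|p)\le D\bigl(P'(\cdot|\mathcal E)\,\|\,p^{\otimes n}\bigr)\le\ln\frac{(1+\chi^2(L'))^n}{\beta^2}.$$
Hence $\beta D(\tilde\pi\|p)=O\bigl(q\sqrt z\ln(1/z)\bigr)$. If $\beta=0$, put $\tilde\pi=p$.

Choose $z$ so small that $\beta\le\varepsilon$ and $\beta D(\tilde\pi\|p)\le\varepsilon q$. This choice does not depend on $\mu$ or $L'$. Since $pL'=\mathbb E_{P'}\hat P_n$, convexity and Theorem 3 give
$$f(pL')\le\mathbb E_{P'}\bigl[f(\hat P_n)\mathbf 1_{\mathcal E^c}\bigr]+\beta f(\tilde\pi)\le\mathbb E_{P'}\bigl[f(\hat P_n)\mathbf 1_{\mathcal E^c}\bigr]+\varepsilon\alpha+\varepsilon q\Lambda .$$
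Integration over $\mu'$ turns the first term into $\mathbb E[\Xi f(\hat P_n)\mathbf 1_{\mathcal E^c}]$. Therefore
$$\int f(pL')\,d\mu'\le(\tau+4\varepsilon)\,\mathbb Ef(\hat P_n)+\varepsilon\alpha+\varepsilon q\Lambda.\tag{20}$$

**Step 5: the representation.** Combine (18)–(20), take the supremum over test channels, and apply (17). For $2\varepsilon M<1$, this gives
$$v_R(f)\le\frac{(\tau+4\varepsilon)\,\mathbb Ef(\hat P_n)+(r+\varepsilon)\,q\sum_{j\le N}w_j\,\mathbb Ef(\hat P_j)}{1-2\varepsilon M}.$$
The coefficients on the right do not depend on $f$. By (16), they sum to at most one for all sufficiently small $\varepsilon$. They therefore define a list representation, which is $R$-universal by Lemma 1.

By Lemma 2, $J_n\le\ell(z)$ and $q\sum_{j\le N}w_jJ_j\le\ln\ln(ek)+O(1)$. Hence
$$\limsup_{k\to\infty}\frac{V(r/k)}{\ln\ln k}\le\frac{r+\varepsilon}{1-2\varepsilon M}.$$
Since $M$ does not depend on $\varepsilon$, letting $\varepsilon\to0$ completes the proof. ∎
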